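\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\etilde}{\widetilde{e}}
\newcommand{\Sfn}{S_{\mu,n}}
\newcommand{\Tfn}{T_{\mu,n}}

\begin{document}

\title{A Short Proof That Shift-Invariant Estimators Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the problem of guessing, to within a given threshold, which translate
of a known distribution produced $n$ samples. Abrams, Ganzell, Landau, Landau,
Pommersheim, and Zaslow showed that for a density on a compact group, every
estimator is matched in the worst case by a shift-invariant one. We prove this
for arbitrary distributions with one change of variable and Fubini's theorem.
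The same substitution gives a short proof of their bound for general estimators
on $\R$, in sharp form. We end with a distribution on $\R$ that has no optimal
one-sample estimator.
\end{abstract}

\maketitle

\section{Introduction}

When an estimation problem has a symmetry, it is natural to look for an
estimator with the same symmetry. Such estimators are easier to describe and to
compare than general ones, so one would like to know that nothing is lost by
restricting attention to them. Results of this kind go back to Hunt and Stein;
see \cite{ferguson,kiefer}.

Our setting is that of Abrams, Ganzell, Landau, Landau, Pommersheim, and Zaslow
\cite{abrams}.\footnote{Statement numbers refer to the arXiv version of
\cite{abrams}.} Let $G$ be a topological group whose topology is given by a
left-invariant metric $d$, and let $\mu$ be a Borel probability measure on $G$.
A list $\x=(x_1,\ldots,x_n)$ is drawn from $\mu^n$, and we are shown only its
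translate $\theta\x=(\theta x_1,\ldots,\theta x_n)$ by an unknown $\theta\in G$.
An \emph{estimator} is a Borel function $e:G^n\to G$, which we use to guess
$\theta$.\footnote{If $\mu$ has a density, one may also allow functions that
are measurable for the completed Haar measure. On the groups considered here
such a function becomes Borel after a change on a null set, and this affects
none of the probabilities below.}
A guess succeeds if its distance from $\theta$ is less than a fixed $\delta>0$.
Writing $\chi$ for the characteristic function of the ball
$\{g:d(g,1)<\delta\}$, the chance of success at $\theta$ is
\begin{equation}\label{Eqn:Quality}
Q^\theta(e)=\int_{G^n}\chi\bigl(\theta^{-1}e(\theta\x)\bigr)\,d\mu^n(\x).
\end{equation}
The \emph{quality} of $e$ is $Q(e)=\inf_\theta Q^\theta(e)$, and $e$ is
\emph{optimal} if no $n$-sample estimator has higher quality. An estimator $s$
is \emph{shift-invariant} if $s(g\x)=gs(\x)$ for all $g$ and $\x$. In that case
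$\theta$ cancels in \eqref{Eqn:Quality}, leaving
\begin{equation}\label{Eqn:Invariant}
Q(s)=\int_{G^n}\chi\bigl(s(\x)\bigr)\,d\mu^n(\x).
\end{equation}

The main theorem of \cite{abrams} (Theorem~9 there) says that if $G$ is
compact, $d$ is invariant on both sides, and $\mu$ has a density, then for each
$e$ some shift-invariant $s$ has $Q(s)\geq Q(e)$. The proof disintegrates
$\mu^n$ into conditional measures on the orbits of $G$, expresses the quality of
a shift-invariant estimator in terms of those measures, and then rearranges a
triple integral.

There are also two classical routes to this conclusion. The first averages the
translates $\theta^{-1}e(\theta\x)$ over $\theta$. For a convex loss one can
average their values, as in \cite[Theorem~4.1]{gupta}, but that is not
available for a threshold criterion. One gets instead a randomized rule that is
invariant only in distribution, and a second argument is needed to remove the
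randomization; see \cite[Chapter~4]{ferguson} and \cite{kiefer}. The other
route, which begins with Pitman \cite{pitman}, constructs a shift-invariant
Bayes estimator for Haar measure; see \cite[Chapter~6]{eaton}. It requires a
posterior distribution and a measurable, shift-invariant choice of a best guess
for each posterior.

In Section~\ref{Sec:Compact} we prove the theorem directly from
\eqref{Eqn:Quality} and \eqref{Eqn:Invariant}, with no conditional measures,
randomized rules, or measurable selection. The estimators $s_\gamma$ that we
use, and the idea of averaging their qualities by the invariance of Haar
measure, are taken from \cite{abrams}. Our contribution is to make the
comparison with $e$ at a single fixed list $\x$, where it is an identity that
does not involve $\mu$. Both preparatory lemmas of \cite{abrams} then become
unnecessary, as do the orbit space, the density, and the right-invariance
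of $d$.

The other general theorem of \cite{abrams} (Theorem~5 there) bounds the quality
of randomized estimators on $\R$, and is proved by a separate argument with
maxima of translated densities. In Section~\ref{Sec:Real} we obtain it from the
same substitution, in the stronger form that no estimator beats the supremum
over shift-invariant ones. That form is classical in substance. Together with
the device of averaging over a long interval, it goes back to Girshick and
Savage \cite{girshick}; see also \cite{kiefer} and the review \cite{maruyama}.
In Section~\ref{Sec:Examples} we recover the existence of optimal
shift-invariant estimators for all the families on $\R$ treated in
\cite{abrams}, and in Section~\ref{Sec:None} we show that the supremum need not
be attained in general.

\section{The compact case}
\label{Sec:Compact}

Let $G$ be compact. Besides Fubini's theorem we need only the existence of Haar
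measure \cite[Section~2.2]{folland}: there is a Borel probability measure $\rho$
on $G$ with $\rho(Ag)=\rho(A)$ for all Borel $A\subset G$ and all $g\in G$. The
integrands below are bounded, and they are jointly measurable because they are
composed of $\chi$, $e$, and the group operations on a separable metric space.

The estimator we construct shifts the data so that the first sample lands on a
prescribed point $\gamma$, applies $e$, and shifts the answer back.

\begin{thm}\label{Thm:Compact}
Suppose $G$ is compact, and let $\mu$, $n$, and $\delta$ be arbitrary. For every
estimator $e$, some shift-invariant estimator $s$ satisfies $Q(s)\geq Q(e)$.
\end{thm}

\begin{proof}
For $\gamma\in G$ define
\begin{equation}\label{Eqn:Anchor}
s_\gamma(\x)=\theta^{-1}e(\theta\x),\qquad\text{where }\theta=\gamma x_1^{-1}.
\end{equation}
Replacing $\x$ by $g\x$ turns $\theta^{-1}$ into $g\theta^{-1}$ and leaves
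$\theta\x$ unchanged, so $s_\gamma$ is shift-invariant. For each fixed $\x$ the
map $\gamma\mapsto\gamma x_1^{-1}$ preserves $\rho$, so
\[
\int_G\chi\bigl(s_\gamma(\x)\bigr)\,d\rho(\gamma)
=\int_G\chi\bigl(\theta^{-1}e(\theta\x)\bigr)\,d\rho(\theta).
\]
Integrate both sides against $\mu^n$. By Fubini's theorem,
\eqref{Eqn:Invariant}, and \eqref{Eqn:Quality},
\[
\int_G Q(s_\gamma)\,d\rho(\gamma)=\int_G Q^\theta(e)\,d\rho(\theta)\geq Q(e).
\]
Hence $Q(s_\gamma)\geq Q(e)$ for some $\gamma$.
\end{proof}

For a finite group this is a double count. Make a table with a row for each
$\theta$ and a column for each $\x$, and enter the probability of $\x$ wherever
$e$ succeeds and zero elsewhere. The row sums are the numbers $Q^\theta(e)$. Now
permute each column, moving the entry in row $\theta$ to row $\theta x_1$. The
total is the same, and the row sums have become the numbers $Q(s_\gamma)$.

We remark that $\mu^n$ could be any probability measure on $G^n$, and $\chi$
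any bounded Borel function. Thus the proof also covers dependent samples and
closed balls.

\section{The real case: general estimators}
\label{Sec:Real}

Now let $G=\R$ with its usual metric, and write
$\x+\theta=(x_1+\theta,\ldots,x_n+\theta)$. A \emph{randomized estimator} is a
measurable function $\etilde:\R^n\times\Omega\to\R$, where $\Omega$ is a
probability space. We let $Q^\theta(\etilde)$ be the mean of
$Q^\theta(\etilde(\cdot,\omega))$ over $\omega\in\Omega$, and
$Q(\etilde)=\inf_\theta Q^\theta(\etilde)$.

\begin{dfn}
Let $\Sfn$ be the supremum of $Q(s)=\mu^n\{|s|<\delta\}$ over all
shift-invariant $n$-sample estimators $s$. Let $\Tfn$ be the supremum of
$\mu^n(C)$ over all Borel sets $C\subset\R^n$ that are disjoint from
$C+2k\delta$ for every integer $k\neq0$.
\end{dfn}

These are the two constants of \cite{abrams}, where it is shown that
$Q(\etilde)\leq\Tfn$.

\begin{thm}\label{Thm:Real}
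For every $\mu$ and $n$, each randomized estimator $\etilde$ has
$Q(\etilde)\leq\Sfn\leq\Tfn$.
\end{thm}

\begin{proof}
If $s$ is shift-invariant, then $C=\{|s|<\delta\}$ is disjoint from
$C+2k\delta=\{|s-2k\delta|<\delta\}$ for $k\neq0$. Thus $\Sfn\leq\Tfn$.

Given an estimator $e$, define the shift-invariant estimators $s_\gamma$ as in
\eqref{Eqn:Anchor}, that is, $s_\gamma(\x)=e(\x+\theta)-\theta$ with
$\theta=\gamma-x_1$. Fix $\x$ and $L>0$. As $\gamma$ runs over $[0,L)$, the
point $\gamma-x_1$ covers all of $[0,L)$ except a set of length
$\min(L,|x_1|)$. Therefore
\[
\int_0^L\chi\bigl(e(\x+\theta)-\theta\bigr)\,d\theta
\leq\int_0^L\chi\bigl(s_\gamma(\x)\bigr)\,d\gamma+\min(L,|x_1|).
\]
Integrating against $\mu^n$, dividing by $L$, and using $Q(s_\gamma)\leq\Sfn$,
we get
\[
\frac1L\int_0^L Q^\theta(e)\,d\theta
\leq\Sfn+\int_\R\min\bigl(1,|x|/L\bigr)\,d\mu(x).
\]
Take $e=\etilde(\cdot,\omega)$ and average over $\omega$. The left side is then
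at least $Q(\etilde)$. The right side is unchanged, and it tends to $\Sfn$ as
$L\to\infty$ by dominated convergence.\footnote{The bound
$Q(\etilde)\leq\Tfn$ holds even if $\etilde$ is not jointly measurable,
provided each $\etilde(\cdot,\omega)$ is an estimator and the means
$Q^\theta(\etilde)$ exist. In the proof, replace $x_1$ by
$2\delta\lfloor x_1/(2\delta)\rfloor$, take $L\in2\delta\Z$, and replace each
integral over $[0,L)$ by $2\delta$ times the finite sum over
$[0,L)\cap2\delta\Z$. The resulting $s_\gamma$ commute with shifts by
$2\delta\Z$, so the first paragraph of the proof still gives
$\mu^n\{|s_\gamma|<\delta\}\leq\Tfn$. Use this in place of
$Q(s_\gamma)\leq\Sfn$.}
\end{proof}

\section{The real case: examples}
\label{Sec:Examples}

By Theorem~\ref{Thm:Real}, an estimator that is best among the shift-invariant
ones is optimal. There is no longer any need to compare $\Sfn$ with $\Tfn$ for
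each family of distributions.

\subsection{Densities}

Our first example contains the existence statements of
\cite[Examples~4.1--4.3]{abrams}. The construction is the standard one that
originates with Pitman \cite{pitman}; compare \cite[Theorem~2.1]{maruyama}.

\begin{example}
If $\mu$ has a density $f$, then for each $n$ some shift-invariant estimator is
optimal.
\end{example}

\begin{proof}
Take $f$ to be finite and Borel. Give $X_0=\{\y\in\R^n:y_1=0\}$ its Lebesgue
measure (a unit mass if $n=1$). Shift-invariant estimators correspond, by
restriction, to Borel functions on $X_0$. Put
\[
h_\y(t)=\prod_{i=1}^n f(y_i-t),\qquad
H(\y,a)=\int_{a-\delta}^{a+\delta}h_\y(t)\,dt.
\]
The map $(\y,t)\mapsto\y-t$ is a measure-preserving bijection from
$X_0\times\R$ to $\R^n$. Hence $h_\y$ is integrable for almost every $\y$, and
every shift-invariant $s$ has
\[
Q(s)=\int_{X_0}H\bigl(\y,s(\y)\bigr)\,d\y.
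\]
On the Borel set where $0<\int h_\y<\infty$, the function $H(\y,\cdot)$ is
continuous, is somewhere positive, and vanishes at infinity. Let $s(\y)$ be its
least maximizer there, and let $s(\y)=0$ on the rest of $X_0$. This function is
Borel, since on the first set $s(\y)\leq r$ exactly when the supremum of
$H(\y,a)$ over rational $a<r$ equals the supremum over all rational $a$. It
maximizes the integrand almost everywhere, so $Q(s)=\Sfn$.
\end{proof}

\subsection{Finitely many atoms}

The next example is \cite[Example~4.4]{abrams}, without the assumption made
there for $n>1$ that the distances between atoms are distinct.

\begin{example}
If $\mu$ has finite support, then for each $n$ some shift-invariant estimator is
optimal.
\end{example}

\begin{proof}
The measure $\mu^n$ takes only finitely many values, so the supremum $\Sfn$ is
attained.
\end{proof}

\section{An example with no optimal estimator}
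\label{Sec:None}

Conjecture~1 of \cite{abrams} asserts that every distribution on $\R$ admits an
optimal estimator which is shift-invariant. Theorem~\ref{Thm:Real} shows that
shift-invariant estimators always come arbitrarily close to the best possible
quality. With success defined by a strict inequality, the conjecture itself
fails.

\begin{example}
Let $n=1$ and $\delta=1$. Let $\mu$ put mass $1/2$ at $0$ and spread the other
half uniformly over $(0,2)$. Then no estimator is optimal.
\end{example}

\begin{proof}
For $0<\epsilon<2$ the estimator $x\mapsto x-1+\epsilon$ has quality
$1-\epsilon/4$. An optimal $e$ would therefore have $Q^\theta(e)=1$ for all
$\theta$. In particular, for each rational $\theta$ we would have
$e(x)<\theta+1$ for all $x\in(\theta,\theta+2)$ outside a null set. Choose
$x\in\R$ outside these countably many null sets. Letting $\theta$ decrease to
$x-2$ through rationals gives $e(x)\leq x-1$. But when the true shift is $x$,
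the sample equals $x$ with probability $1/2$, and $e$ then fails. So
$Q(e)\leq1/2$, a contradiction.
\end{proof}

The obstruction here lies only at the endpoints: if an error of exactly
$\delta$ counts as a success, then $x\mapsto x-1$ has quality $1$.

\end{document}
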